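# When Does Inverse Correlated Equilibrium Memorize? Thresholds for Two-Player Games with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict joint behavior from few observations, a learner must give probability to outcomes it has not seen. Inverse correlated equilibrium selects the maximum entropy distribution whose regret is no worse than that of the observations, under every utility linear in known features. We ask how many features it takes before only the empirical distribution remains feasible. We study two-player games with $n$ actions each and $K$ independent Gaussian features, in which every action is observed between $1$ and $d=n^{o(1)}$ times. The following holds with high probability for all such demonstrations, rational or not. Internal regret matching has a sharp threshold at $K=\frac12\sqrt{n\ln n}$. Below it, almost all of the predicted mass lies on unobserved outcomes, and above it, none does. A new polynomial-size relaxation, pooled regret matching, keeps the same swap regret guarantee and avoids this collapse up to $K=n^{1-\varepsilon}$. The exponent is optimal: every method with that guarantee memorizes once $K\ge 12dn\ln n$.

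## 1 Introduction

Inverse optimal control explains an agent's behavior with a reward that is linear in known features [1]. A modeler who is unsure what the agent cares about can list many candidate features, most of which may be irrelevant. It is therefore important to know how many features a method can bear.

Waugh, Ziebart and Bagnell [12] brought this approach to matrix games. They require that the prediction have no more swap regret than the demonstration under any feature weights, and they give two ways to ensure this. The first, *feature regret matching*, has so many equality constraints that it reproduces the demonstration when there are few players. The second, *internal regret matching*, relaxes these to inequalities in order to generalize in two-player games. Their later work [13] writes such inequalities as convex hull constraints and bounds the effect of sampling error on regret. That program is exact for swap regret when it lists exponentially many deviations. With switch deviations alone, its swap regret guarantee loses a factor of the number of actions. We know of no analysis of when any of these relaxations leaves something other than the demonstration to choose from.

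In this work, we answer that question for random features, in the spirit of Cover's capacity of a linear classifier [3]. We consider two players with $n$ actions each and $K$ Gaussian features, and demonstrations in which each action appears between $1$ and $d=n^{o(1)}$ times. With high probability, the following holds for all such demonstrations at once.

| Method | Entropy $2\ln n-O(1)$ when | Returns the demonstration when |
|---|---|---|
| Feature regret matching | | $K\ge2$ |
| Internal regret matching | $K\le\frac{1-\varepsilon}2\sqrt{n\ln n}$ | $K\ge\frac{1+\varepsilon}2\sqrt{n\ln n}$ |
| Pooled regret matching (new) | $K\le n^{1-\varepsilon}$ | $K\ge12dn\ln n$ |
| Any swap-regret-preserving method | | $K\ge12dn\ln n$ |

The last column remains valid when the Gaussian features are appended to an arbitrary game. Thus internal regret matching does help, but it tolerates only about the square root of what its guarantee permits. We first review the required geometry, then treat each method in turn, and close with an example. The longer proofs are in the appendices.

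## 2 Background

### 2.1 Regret Polytopes

Both players have action set $[n]$. At joint-action $(x,b)$, player $i$ has a feature vector $f_i(x,b)$ and utility $\langle w,f_i(x,b)\rangle$, where $w$ is unknown. We give definitions for the first player and always impose their counterparts on the second.

We view a distribution $\sigma$ as a matrix with rows $\sigma_x$ and write $H(\sigma)$ for its entropy. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $B$ for the Euclidean unit ball, and $J$ for the all-ones matrix.

**Definition 1.** *The **regret polytope** of action $x$ is $P_x(\sigma)=\operatorname{conv}\{r_{xy}(\sigma):y\in[n]\}$, where*
$$r_{xy}(\sigma)=\sum_b\sigma(x,b)\,[f_1(y,b)-f_1(x,b)].$$

This polytope contains $r_{xx}=0$. Let $h_P(w)=\max_{z\in P}\langle w,z\rangle$. The internal regret on $x$ is $h_{P_x(\sigma)}(w)$, and the swap regret is $\sum_xh_{P_x(\sigma)}(w)$.

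**Property 1** (from [12]). *A distribution $\sigma$ **preserves the quality** of a demonstration $\tilde\sigma$ if, for every $w$, neither player has more swap regret under $\sigma$ than under $\tilde\sigma$.*

Each method below specifies a compact convex set of *feasible* distributions with this property. Its *prediction* is the exact maximizer of entropy over that set.

**Lemma 1** (from [7]). *The prediction $\hat\sigma$ satisfies $-\sum_a\sigma(a)\ln\hat\sigma(a)\le H(\hat\sigma)$ for every feasible $\sigma$.*

### 2.2 Gaussian Geometry

We use standard tail, net and operator norm estimates [11], along with the following results. "With high probability" means with probability tending to one as the dimension grows.

**Lemma 2** (from [10, 8, 6]). *Let $\nu$ be a standard Gaussian measure.*

1. *The measure of an intersection of origin-symmetric slabs is at least the product of their measures.*
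2. *For measurable $A$, $\ \nu(A)\,\nu\{z:\operatorname{dist}(z,A)\ge r\}\le e^{-r^2/4}$.*
3. *If $T\subset\mathbb R^M$ is a finite set of vectors of norm at most $s$, and $G\in\mathbb R^{K\times M}$ and $g\in\mathbb R^M$ are standard Gaussian, then*
$$\mathbb E\min_{|w|=1}\max_{t\in T}\langle w,Gt\rangle\ge\mathbb E\max_{t\in T}\langle g,t\rangle-s\sqrt K.$$

A family of points is **$k$-neighborly** if every subfamily of between $1$ and $k$ points is exactly the set of maximizers of some linear function.

**Lemma 3** (from [4]). *Fix $\varepsilon>0$, and suppose $M/K\to\infty$ and $(\ln M)/K\to0$. With high probability, $M$ independent standard Gaussian points in $\mathbb R^K$ are $k$-neighborly for $k\le(1-\varepsilon)K/(2e\ln(M/K))$.*

## 3 The Memorization Problem

**Definition 2.** *Our games have $K_0\ge0$ **base features**, with arbitrary fixed values in $[-1,1]$, and $K$ **Gaussian features**, whose values are independent standard normals across players, joint-actions and coordinates.*

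Rescaling a feature changes none of the constraints, so the Gaussian features can also be brought into $[-1,1]$. Deleting a feature can only enlarge the feasible sets. It therefore suffices to prove each bound at its extreme value of $K$.

**Definition 3.** *Fix $d=d(n)=n^{o(1)}$. A demonstration is **thin** if it is the empirical distribution of a list in which each action of each player appears at least once and at most $d$ times.*

For instance, take $n\ln^2n$ samples from any behavior whose marginals are within constant factors of uniform. With high probability they are thin with $d=O(\ln^2n)$. Almost all joint-actions are then unobserved.

**Problem** (Memorization). *A method **memorizes** $\tilde\sigma$ if $\tilde\sigma$ is its only feasible distribution. For which $K$ does this happen?*

A method that memorizes has infinite log-loss against any behavior that can produce an unobserved joint-action. Conversely, suppose a prediction has entropy $2\ln n-O(1)$ and puts mass $s$ on the observed joint-actions of a thin demonstration. Its entropy is at most $\ln2+s\ln(dn)+2(1-s)\ln n$, so $s=O(1/\ln n)$.

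Let $F_y$ be the $K\times n$ matrix whose $b$th column is the Gaussian part of $f_1(y,b)$. The Gaussian part of $r_{xy}(\sigma)$ is $(F_y-F_x)\sigma_x$.

### 3.1 Feature Regret Matching

The first method of [12] requires $r_{xy}(\sigma)=r_{xy}(\tilde\sigma)$ for all $x,y$. The parameter count given there becomes the following statement.

**Lemma 4.** *If $K,n\ge2$, then almost surely feature regret matching memorizes every demonstration.*

*Proof.* Stack the matrices $F_y-F_x$ for $y\ne x$. The result has $(n-1)K\ge n$ rows and $n$ independent nondegenerate Gaussian columns, so it is almost surely injective. ∎

### 3.2 Internal Regret Matching

The second method of [12] requires that no action have more internal regret than it has in the demonstration, for any $w$. Equivalently,
$$P_x(\sigma)\subseteq P_x(\tilde\sigma)\quad\text{for all }x.\tag{1}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $K^*=\frac12\sqrt{n\ln n}$. With high probability:*

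*(a) If $K\ge(1+\varepsilon)K^*$, then, for any base features, internal regret matching memorizes every thin demonstration.*

*(b) If $K\le(1-\varepsilon)K^*$ and $K_0=0$, then for every thin demonstration its prediction has entropy at least $2\ln n-3$.*

The demonstration may be chosen after the features are drawn. In particular, it may come from equilibrium play under any true weights.

The proof, in Appendices B and C, locates the threshold by comparing two quantities. For $K$ of order $K^*$, any mass that a row moves to unobserved columns must, once normalized to a unit vector, have inner product at least about $K/\sqrt{\ln n}$ with a certain Gaussian vector. Each column faces the same demand from the second player. The most that one nonnegative matrix can supply to both players is about $\sqrt n/2$.

### 3.3 Pooled Regret Matching

Constraint (1) gives each action its own regret budget, estimated from a handful of observations. Property 1 only concerns the total, so we let actions share their budgets.

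**Definition 4.** *A **pooling matrix** is a nonnegative $n\times n$ matrix $\Lambda$ with column sums at most one. A distribution is feasible for **pooled regret matching** if each player has a pooling matrix such that*
$$P_x(\sigma)\subseteq\sum_z\Lambda_{xz}P_z(\tilde\sigma)\quad\text{for all }x.\tag{2}$$

The sum is a Minkowski sum, and $\Lambda=I$ recovers (1). This condition builds on the convex hull constraints of [13]. It resembles Blackwell's garblings [2] and the linear certificates for polytope containment of Sadraddini and Tedrake [9].

**Lemma 5.** *In every game, pooled regret matching preserves quality, and its feasible set is described by a linear system of polynomial size.*

*Proof.* Take support functions in (2) and sum over $x$. Since $h_{P_z(\tilde\sigma)}\ge0$ and $\sum_x\Lambda_{xz}\le1$, this gives Property 1. Condition (2) says that $r_{xy}(\sigma)=\sum_{z,t}\eta_{xyzt}\,r_{zt}(\tilde\sigma)$ for some $\eta\ge0$ with $\sum_t\eta_{xyzt}=\Lambda_{xz}$. This is linear in $(\sigma,\Lambda,\eta)$. ∎

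We would also like a useful prediction in the base game to survive the addition of irrelevant features. For this we need it to be diffuse and to satisfy (2) with room to spare.

**Definition 5.** *Let $0<\gamma\le1\le L$. A distribution $\sigma^\circ\le L/n^2$ has **slack $\gamma$ at level $L$** if each player has a pooling matrix with entries at most $L/n$ such that, using only the base features,*
$$r_{xy}(\sigma^\circ)+[-\gamma/n,\gamma/n]^{K_0}\subseteq\sum_z\Lambda_{xz}P_z(\tilde\sigma)\quad\text{for all }x\ne y.$$

When $K_0=0$, the uniform distribution has slack $1$ at level $1$.

**Theorem 2.** *Fix $\varepsilon,\gamma,L$.*

*(a) If $K\le n^{1-\varepsilon}$ and $K_0=0$, then with high probability the pooled prediction has entropy $2\ln n-o(1)$ for every thin demonstration.*

*(b) Let $K_0\le\sqrt n$. Before the Gaussian features are drawn, fix a thin demonstration and a distribution $\sigma^\circ$ with slack $\gamma$ at level $L$. If*
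$$K\le\frac{\gamma^2\,n\ln n}{(70L^2d)^2},$$
*then with high probability $\sigma^\circ$ remains feasible for pooled regret matching.*

The proof is in Appendix D. In case (b), Lemma 1 shows that the log-loss of the pooled prediction against $\sigma^\circ$ is at most the entropy of the base game's pooled prediction. That is, the bound which held before the irrelevant features were added still holds.

### 3.4 The Limit of Quality Preservation

No method, efficient or otherwise, can go much further.

**Theorem 3.** *Let $n\ge2$. If the $n^2$ vectors $f_1(a)$ are $(m+n)$-neighborly, then a demonstration with at most $m$ observations is the only distribution that preserves its quality. Consequently, if $K\ge12dn\ln n$, then for any base features, with high probability every quality-preserving method memorizes every thin demonstration.*

*Proof.* Fix $a=(x,b)$ and $y\ne x$. Let $T$ consist of the observed joint-actions and row $y$, with $a$ removed. Choose $w$ and $c$ so that the gap $c-\langle w,f_1(\cdot)\rangle$ is zero on $T$ and positive elsewhere.

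Action $y$ earns the maximum utility $c$ against every column. The first player's swap regret under any distribution is therefore its expected gap. For $\tilde\sigma$ this equals $\tilde\sigma(a)$ times the gap at $a$, and for $\sigma$ it is at least $\sigma(a)$ times that gap. Hence $\sigma(a)\le\tilde\sigma(a)$ for every $a$, and so $\sigma=\tilde\sigma$.

For the second claim, give the base features zero weight and apply Lemma 3 with $M=n^2$ and $K=\lceil12dn\ln n\rceil$. Here $\ln(M/K)\le\ln n$ and $m+n\le2dn$, while $12/(2e)>2$. ∎

The exponent in Theorem 2(a) is thus optimal. For bounded $d$, Theorem 2(b) is optimal up to a constant factor.

## 4 An Example

Let the actions be the nonzero vectors of $\mathbb F_2^k$, so $n=2^k-1$. Both players have one base feature, their true utility $u(x,b)=x\cdot b\in\{0,1\}$. The true behavior $\sigma^*$ is uniform on the pairs with $u=1$, which is a correlated equilibrium. The demonstration is any perfect matching of rows to columns within these pairs, so $d=1$.

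In the base game, $r_{xy}(\sigma^*)=-1/(2n)$ for $y\ne x$, and every $P_z(\tilde\sigma)$ equals $[-1/n,0]$. Hence $\sigma^*$ satisfies (1). Taking $\Lambda=J/n$, it also has slack $1/2$ at level $2$. By Lemma 1, both methods have log-loss at most $2\ln n$, which is within $\ln2$ of the optimum $H(\sigma^*)$.

Now append irrelevant Gaussian features. With high probability, the log-loss of internal regret matching is infinite once there are $(1+\varepsilon)K^*$ of them. That of pooled regret matching stays within $\ln2$ of optimal up to $cn\ln n$ features, for an absolute constant $c>0$. It is infinite from $12n\ln n$ onward.

## 5 Conclusion and Future Work

For thin demonstrations in two-player games with Gaussian features, we have located the point at which regret constraints leave nothing to predict. Relaxing equalities to per-action inequalities raises it from a constant to $\frac12\sqrt{n\ln n}$. Sharing regret among actions raises it to $n^{1+o(1)}$, the most that the swap regret guarantee allows.

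Our results are asymptotic, and avoiding memorization is necessary but not sufficient for accurate prediction. We have not determined the thresholds for dense demonstrations or for more than two players. The exact constant in Theorem 3 also remains open.

## Appendix A: Uniform Estimates

Throughout the appendices, $n$ is large, $\delta>0$ is a small constant, and $\ell=d\ln n=n^{o(1)}$. Primes denote the second player's objects, and $q^b$ is column $b$ of a matrix $q$.

There are $e^{O(n\ell)}$ thin demonstrations. Their normalized rows and columns belong to the set $\mathcal P$ of unit vectors proportional to a nonnegative integer vector with sum at most $d$. This set has $e^{O(\ell)}$ elements. For $p\in\mathcal P$, write
$$g_y=F_yp,\qquad \xi_y=(I-pp^\top)F_y^\top g_y/|g_y|.$$
Given $g_y$, the vector $\xi_y$ is standard Gaussian in $p^\perp$.

**Lemma 6.** *Let $K=n^{a+o(1)}$ with $0<a<1$, and fix $0<r<2(1-a)$. With high probability, for both players, all $p\in\mathcal P$ and all $y\ne z$:*

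- **(R1)** *$|g_y|=(1+o(1))\sqrt K$, $\ |\langle g_y,g_z\rangle|\le\ell\sqrt K$, and $\|[g_1\cdots g_n]\|\le2\sqrt n$.*
- **(R2)** *$\|\xi_y\|_\infty\le\ell$, $\ |\langle\xi_y,\mathbf 1\rangle|\le\ell\sqrt n$, and $\sum_{b\notin\operatorname{supp}p}(\xi_y(b))_+^2\le(1+o(1))n/2$.*
- **(R3)** *$\|F_y\|\le2\sqrt n$ and $\big||F_y\mathbf 1|-\sqrt{Kn}\big|\le\ell\sqrt n$. Any $t$ columns of $F_y$ form a matrix of norm $O(\sqrt{K+t\ln n})$.*
- **(R4)** *$\operatorname{conv}\{g_1,\dots,g_n\}\supseteq\sqrt{r\ln n}\,B$.*

*Proof.* Gaussian concentration and a union bound give (R1)–(R3). For the last part of (R3), the union is also over the at most $n^t$ sets of columns.

Claim (R4) is a form of Gluskin's estimate [5]. For a fixed unit vector $w$, the probability that $\max_z\langle w,g_z\rangle<\sqrt{r\ln n}+1$ is at most $\exp(-n^{1-r/2-o(1)})$. Since $1-r/2>a$, we can take a union bound over $\mathcal P$ and a $1/n$-net of the sphere, which has $e^{O(K\ln n)}$ points. Passing from the net to all $w$ costs at most $1$, by (R1). ∎

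We assume these estimates from now on. All probabilities are computed without conditioning on them.

## Appendix B: Proof of Theorem 1(a)

Discard the base features and take $K=\lceil(1+\varepsilon)K^*\rceil$. In particular, $\sqrt n=o(K)$.

**Lemma 7.** *With high probability, the following holds for both players and all $x$, $p\in\mathcal P$, $\lambda\in\mathbb R$ and $e\perp p$. If every vector $(F_y-F_x)(\lambda p+e)$ lies in the cone generated by $\{g_z-g_x\}_z$, then*
$$\langle\xi_x,e\rangle\ge(1-7\delta)\frac{K}{\sqrt{\ln n}}\,|e|.$$

*Proof.* By homogeneity, assume $|e|=1$. Put $t=\sqrt{\ln n}$ and $h_y=F_ye$.

*Finding a test direction.* For fixed $x,p,e$, the vectors $g_y,h_y$ are independent standard Gaussians. Following the use of slabs in [5], let $W$ be the set of $\theta\in\mathbb R^K$ such that
$$|\langle\theta,g_z\rangle|\le t|g_z|\ \text{ for all }z,\qquad|\langle\theta,g_x\rangle|\le|g_x|,\qquad|\langle\theta,h_x\rangle|\le|h_x|.$$
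By Lemma 2(1), $\nu(W)\ge\frac49(1-n^{-1/2})^n=e^{-o(K)}$.

Call $y\ne x$ *good* if $\operatorname{dist}(h_y,W)\le\delta\sqrt K$ and $\big||h_y|-\sqrt K\big|\le\delta\sqrt K$. Condition on all $g_z$ and on $h_x$. By Lemma 2(2) and norm concentration, the indices $y$ then fail to be good independently, each with probability $e^{-\Omega(K)}$. So at least $n/2$ of them fail with probability $e^{-\Omega(nK)}$. This survives a union bound over $x$, $p$ and an $n^{-3}$-net of unit vectors $e\perp p$.

Now take any unit $e\perp p$. By (R1) and (R3), $\sum_y\langle g_y,h_x\rangle^2\le16n^2$. Hence some $y$ that is good for the nearest net point also has $|\langle g_y,h_x\rangle|\le8\sqrt n$. Moving to the net point changes each $h_z$ by at most $2n^{-5/2}$. We obtain $\theta$ with
$$\langle\theta,h_y\rangle\ge(1-4\delta)K,\qquad|\langle\theta,h_x\rangle|=o(K),$$
$$|\langle\theta,g_x\rangle|=O(\sqrt K),\qquad\max_z|\langle\theta,g_z\rangle|\le(1+o(1))t\sqrt K.$$

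*Making $x$ and $y$ tie.* Let $T=(1+\delta)t\sqrt K$. Choose $w=\theta+\alpha g_x+\beta g_y$ with $\langle w,g_x\rangle=\langle w,g_y\rangle=T$. By (R1), the Gram matrix of $g_x,g_y$ is $K(I+o(1))$. Thus $\alpha=(1+o(1))T/K$ and $\beta=O(T/K)$. For every other $z$,
$$\langle w,g_z\rangle\le(1+o(1))t\sqrt K+O(T\ell/\sqrt K)\le T.$$
So $w$ is nonpositive on the cone and vanishes on $g_y-g_x$. The hypothesis therefore gives $\langle w,h_y\rangle\le\langle w,h_x\rangle$, whatever the value of $\lambda$.

The left side is at least $(1-4\delta)K-O(T)$. The right side is $\alpha\langle g_x,h_x\rangle+o(K)+O(T\sqrt n/K)$. All the error terms are $o(K)$, so $\alpha\langle g_x,h_x\rangle\ge(1-5\delta)K$. The claim follows from $\langle g_x,h_x\rangle=|g_x|\langle\xi_x,e\rangle$. ∎

Given a thin $\tilde\sigma$ with support $S$, let $p_x=\tilde\sigma_x/|\tilde\sigma_x|$. Set $X(x,b)=\xi_x(b)$ off $S$, computed with $p=p_x$, and set $X=0$ on $S$. Define $X'$ in the same way from the second player's columns.

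**Lemma 8.** *With high probability, for all thin $\tilde\sigma$ and all $\alpha,\beta\in\mathbb R^n_+$,*
$$\Psi(\alpha,\beta)^2:=\sum_{x,b}\big(\alpha_xX(x,b)+\beta_bX'(x,b)\big)_+^2\le(1+o(1))\,\frac n2\,(|\alpha|^2+|\beta|^2).$$

*Proof.* First suppose that all entries of $\alpha,\beta$ are at most $n^{-1/4}$. Fix $\tilde\sigma$ and condition on the features on $S$. The entries of $X,X'$ off $S$ are then independent standard normals, so $\mathbb E\Psi^2\le\frac n2(|\alpha|^2+|\beta|^2)$. Moreover, $\Psi$ is $\sqrt2\,n^{-1/4}$-Lipschitz in these entries. Hence
$$\Psi(\alpha,\beta)\le\sqrt{\tfrac n2(|\alpha|^2+|\beta|^2)}+n^{1/3}\tag{3}$$
except with probability $\exp(-n^{7/6}/4)$. Take a union bound over demonstrations and a grid of mesh $n^{-3}$. By (R2), inequality (3) then holds for all such $\alpha,\beta$, up to an additive $o(1)$.

In general, normalize so that $|\alpha|^2+|\beta|^2=1$. Let $I$ and $I'$ index the entries of $\alpha$ and $\beta$ that exceed $n^{-1/4}$. Each set has at most $\sqrt n$ elements. By (R2) and the triangle inequality, the rows in $I$ contribute to $\Psi$ a block of norm at most
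$$(1+o(1))\sqrt{n/2}\,|\alpha_I|+\ell n^{1/4}.$$
The columns in $I'$ satisfy the symmetric bound. The remaining block is bounded by (3), applied with the large entries set to zero. Adding the squares of the three bounds proves the lemma. ∎

*Proof of Theorem 1(a).* Let $\sigma$ satisfy (1), and let $q\ge0$ be its restriction to the complement of $S$. Write $\sigma_x=\lambda_xp_x+e_x$ with $e_x\perp p_x$. Then $e_x$ agrees with $q_x$ off $S$. By (R2), the coordinates on $S$ contribute at most $\ell\sqrt d\,|e_x|$ to $\langle\xi_x,e_x\rangle$. For small $\delta$, Lemma 7 gives
$$\langle X_x,q_x\rangle\ge\tau|e_x|\ge\tau|q_x|,\qquad\tau=(1+\varepsilon/2)\sqrt n/2.\tag{4}$$
The same holds for columns.

Weight these inequalities by $\alpha_x=|q_x|$ and $\beta_b=|q^b|$, and sum them. Since $q\ge0$ and $|\alpha|^2+|\beta|^2=2|q|^2$, Lemma 8 gives
$$2\tau|q|^2\le|q|\,\Psi(\alpha,\beta)\le(1+o(1))\sqrt n\,|q|^2.$$
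Thus $q=0$, and (4) forces every $e_x$ to vanish.

Each $\sigma_x$ is now a nonnegative multiple of $\tilde\sigma_x$. Since $P_x(\tilde\sigma)$ has positive diameter, (1) makes each multiplier at most one. Both distributions have total mass one, so $\sigma=\tilde\sigma$. ∎

## Appendix C: Proof of Theorem 1(b)

Take $K=\lfloor(1-\varepsilon)K^*\rfloor$, and set
$$\Delta=\sqrt{Kn}=n^{3/4+o(1)},\qquad\kappa=8^{-1/2},\qquad\mu=(2\pi)^{-1/2}+n^{-1/5}.$$
Let $\mathcal Q$ be the set of $n\times n$ matrices with $0\le q\le\ln n$ entrywise, $|q|\le n$, and $\|q-\mu J\|\le\sqrt n\ln n$.

Given unit vectors $v_x,v'_b\in\mathbb R^K$, say that $q$ **fits row $x$ with error $\delta$** if
$$|\langle v_x,F_xq_x\rangle-\kappa n|\le\delta n,\qquad|(I-v_xv_x^\top)F_xq_x|\le\delta\Delta,$$
$$|F_yq_x|\le(2^{-1/2}+\delta)\Delta\quad\text{for all }y\ne x.$$
Fitting a column is defined with the second player's features. Perturbing each $F_yq_x$ by at most $\delta'\Delta$ raises the error by at most $\delta'$.

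We first construct a fit for fixed directions. We then make its failure probability small enough for a union bound over all demonstrations.

**Lemma 9.** *For fixed $v_x,v'_b$, with high probability some $q\in\mathcal Q$ fits every row and column with error $\delta$. The probability does not depend on the directions.*

*Proof.* The last claim follows by rotating each $F_y$ and $F'_b$ separately. Write $F_x=v_xY_x^\top+G_x$ with $Y_x=F_x^\top v_x$, and likewise for the second player. The matrices $Y,Y',G_x,G'_b$ are mutually independent. Start from
$$q^0(x,b)=\Big(\frac{Y(x,b)+Y'(x,b)}{\sqrt2}\Big)_++n^{-1/5}.$$
Its entries are independent and subgaussian with mean $\mu$. With high probability, they are all $O(\sqrt{\ln n})$ and $\|q^0-\mu J\|=O(\sqrt n)$. Also, for every row, and symmetrically for every column,
$$|q^0_x|^2=(\tfrac12+o(1))n,\qquad\langle Y_x,q_x^0\rangle=(\kappa+o(1))n.$$

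Let $c$ be the matrix whose row $c_x$ is the projection of $q^0_x$ onto the row space of $G_x$. Define $c'$ column by column in the same way, and put $q=q^0-c-c'$.

*The corrections are small.* The row space of $G_x$ is a uniformly random subspace of dimension $K-1$. Hence, given $Y$ and $Y'$,
$$c_x=\beta_xq^0_x+\sqrt{\beta_x(1-\beta_x)}\,|q_x^0|\,\theta_x,$$
where $\beta_x=|c_x|^2/|q_x^0|^2$ and $\theta_x$ is a uniform unit vector orthogonal to $q^0_x$. All these variables are conditionally independent. With high probability, $\beta_x\le2K/n$, and both $\|\theta_x\|_\infty$ and $|\langle\theta_x,\theta_z\rangle|$ for $z\neq x$ are $O(\sqrt{\ln n/n})$.

The entries of $c$ are therefore at most $n^{-1/4+o(1)}$ in absolute value. By Gershgorin's theorem, the matrix with rows $\theta_x$ has squared norm $O(\sqrt{n\ln n})=O(K)$, so $\|c\|=O(K)$. The same bounds hold for $c'$. Thus $q\in\mathcal Q$, the first fitting condition holds, and $|q_x|^2=(\frac12+o(1))n$.

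*The second condition.* We have $G_xq_x=-G_xc'_x$, and $c'$ is independent of $G_x$. With high probability this vector has norm at most $2\sqrt K\,|c'_x|=o(\Delta)$.

*The third condition.* For $y\ne x$, the row $q_x$ is independent of $G_y$, so $|G_yq_x|\le(2^{-1/2}+o(1))\Delta$. It remains to bound $\langle Y_y,q_x\rangle$. The vector $q_x^0-c_x$ is independent of $Y_y$ and contributes $O(\sqrt{n\ln n})$. The remaining contribution is, up to sign,
$$\sum_bY(y,b)\,\beta'_b\,q^0(x,b)+\sum_bY(y,b)\sqrt{\beta'_b(1-\beta'_b)}\;|(q^0)^b|\;\theta'_b(x).$$
The first sum is $O(K)$ by Cauchy–Schwarz. Given $Y$, $Y'$, $\beta'$ and the absolute values $|\theta'_b(x)|$, the second sum has independent random signs and a coefficient vector of norm at most $n^{1/4+o(1)}$. It is $O(\sqrt n)$ by Hoeffding's inequality. All three contributions are $o(\Delta)$.

These tail bounds permit a union bound over $x$ and $y$. The argument for columns is symmetric. ∎

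Write $F_y=F_y^\circ+s_y\mathbf 1^\top/\sqrt n$, where $s_y=F_y\mathbf 1/\sqrt n$. The families $s$ and $F^\circ$, taken over both players, are independent. Call $s$ **typical** if every $\big||s_y|-\sqrt K\big|$ and every $|\langle s_y,v_y\rangle|$ is at most $n^{0.1}$, and likewise for the second player.

**Lemma 10.** *Fix the directions and a typical $s$. Except with probability $2\exp(-n^{1.1}/4)$ over $F^\circ$, some $q\in\mathcal Q$ fits all but $n^{0.61}$ rows and all but $n^{0.61}$ columns with error $3\delta$.*

*Proof.* Let $E$ be the event of Lemma 9. By averaging, there is a typical $s^*$ with $\Pr(E\mid s^*)\ge1/2$. Both $E$ and the law of $F^\circ$ are invariant under $F_y\mapsto O_yF_y$, for orthogonal maps $O_y$ that fix $v_y$. After such rotations, we may assume that $|s_y-s_y^*|\le6n^{0.1}$ for all $y$, and likewise for the second player.

By Lemma 2(2), except with the stated probability, $F^\circ$ is within distance $n^{0.55}$ of an array $F^{*\circ}$ with $(F^{*\circ},s^*)\in E$. Let $q$ be the fit for that array, and let $D_y=F_y^\circ-F_y^{*\circ}$. Since $D_y\mathbf 1=0$,
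$$(F_y-F_y^*)q_x=D_y(q_x-\mu\mathbf 1)+(s_y-s_y^*)\langle\mathbf 1,q_x\rangle/\sqrt n.$$
The second term has norm at most $n^{0.6+o(1)}=o(\Delta)$. The first satisfies
$$\sum_{x,y}|D_y(q_x-\mu\mathbf 1)|^2\le\|q-\mu J\|^2\sum_y|D_y|^2\le n^{2.1}\ln^2n.$$
So at most $n^{2.1}\ln^2n/(\delta\Delta)^2\le n^{0.61}$ rows $x$ have a first term larger than $\delta\Delta$ for some $y$. The same holds for columns. ∎

*Proof of Theorem 1(b).* For a thin $\tilde\sigma$ with support $S$, let $v_x=F_xp_x/|F_xp_x|$, and define $v'_b$ likewise. These directions depend only on the features on $S$.

*Decoupling.* Draw one independent copy of all the features. Form $\widehat F$ by replacing the features on $S$ with their copies. For each demonstration, $\widehat F$ is standard Gaussian and independent of the directions.

With high probability, all original and copied feature vectors have norm $O(\sqrt K)$. Then $\widehat F_y-F_y$ has at most $d$ nonzero columns, each of that size, so $|\widehat s_y-s_y|=o(1)$. Since $F_y^\top v_y=\xi_y+|g_y|p_y$, estimates (R1)–(R3) show that $\widehat s$ is typical for every demonstration. By a union bound over the $e^{O(n\ell)}$ demonstrations, the conclusion of Lemma 10 holds for all of them.

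*Repair.* Fix a demonstration and its matrix $q$. Returning from $\widehat F$ to $F$ changes each product $F_yq_x$ by $O(d\sqrt K\ln n)=o(\Delta)$. Set the unfitted rows and columns of $q$ to zero. In a remaining row this changes at most $n^{0.61}$ entries. By (R3), each $F_yq_x$ moves by at most $n^{0.61+o(1)}=o(\Delta)$.

Every remaining row and column is now fitted with error $4\delta$. The total mass $M$ of $q$ satisfies
$$M\ge\mu n^2-n^{3/2}\ln n-2n^{1.61}\ln n\ge n^2/3.$$

*Feasibility.* Consider a remaining row $x$, and compute the $g_z$ with $p=p_x$. Write $F_xq_x=\lambda g_x+e$, where $\lambda$ lies in $(\kappa\pm5\delta)n/\sqrt K$ and $|e|\le4\delta\Delta$. For $y\ne x$,
$$(F_y-F_x)q_x=\lambda\Big(\frac{F_yq_x-e}{\lambda}-g_x\Big),\qquad\Big|\frac{F_yq_x-e}{\lambda}\Big|\le(2+O(\delta))\frac K{\sqrt n}\le\Big(1-\frac\varepsilon2\Big)\sqrt{\ln n}.$$
By (R4) with $a=1/2$, the vector in the last bound lies in $\operatorname{conv}\{g_z\}$. Hence $\sigma=q/M$ satisfies
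$$r_{xy}(\sigma)\in\frac{\lambda}{M|\tilde\sigma_x|}\,P_x(\tilde\sigma).$$
Since $|\tilde\sigma_x|\ge1/(dn)$, the factor is at most $3d/\sqrt K<1$. As $0\in P_x(\tilde\sigma)$, this proves (1) for row $x$. Zero rows satisfy (1) trivially, and columns are symmetric.

Finally, $H(\sigma)\ge-\ln|\sigma|^2\ge2\ln n-\ln9$. The prediction has at least this entropy. ∎

## Appendix D: Proof of Theorem 2

Write $Z=\sum_zP_z(\tilde\sigma)$. Each row of $\tilde\sigma$ has at most $d$ nonzero entries, so $\sum_z|\tilde\sigma_z|\ge d^{-1/2}$. Each column sum is at most $d/n$. Thus every nonnegative matrix with the same column sums as $\tilde\sigma$ has norm at most $\sqrt{d/n}$.

*Proof of (a).* We may assume $\varepsilon\le1/2$ and $K=\lfloor n^{1-\varepsilon}\rfloor$. Let $\tilde f=\sum_xF_x\tilde\sigma_x$. For a fixed demonstration, this is Gaussian with covariance at most $(d/n)I$. A union bound gives $|\tilde f|\le2\ell\sqrt d$ for all thin demonstrations. By (R4), $Z\supseteq d^{-1/2}B-\tilde f$.

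Choose a unit vector $v$ with $\tilde f=|\tilde f|v$, and let $t=\max(|\tilde f|,\frac12d^{-1/2})$. Then $t=n^{o(1)}$ and
$$Z\supseteq-tv+\tfrac12d^{-1/2}B.\tag{5}$$
Define $v'$ in the same way for the second player, and set
$$q(x,b)=n^{\varepsilon/4}+\sin\langle v,f_1(x,b)\rangle+\sin\langle v',f_2(x,b)\rangle.$$

For fixed unit vectors $v,v',w$ and $y\ne x$, the quantity $\langle w,(F_y-F_x)(q_x-n^{\varepsilon/4}\mathbf 1)\rangle$ is a sum of $n$ independent terms. Each has bounded subgaussian norm and mean $-e^{-1/2}\langle w,v\rangle$. A union bound over $n^{-2}$-nets of the three spheres bounds its deviation by $O(\sqrt{nK\ln n})$. By (R3), this extends to all $v,v',w$, and the constant part of $q$ adds $O(n^{\varepsilon/4}\sqrt{Kn})$. Hence, for every demonstration,
$$\big|(F_y-F_x)q_x+e^{-1/2}nv\big|\le n^{1-\varepsilon/4+o(1)}.$$

By (5), $(F_y-F_x)q_x\in(e^{-1/2}n/t)Z$. The mass of $q$ is at least $(n^{\varepsilon/4}-2)n^2$, and $0\in Z$. So the normalized matrix $\sigma$ has $r_{xy}(\sigma)\in Z/n$. This is (2) with $\Lambda=J/n$, and the second player is symmetric. Every entry of $\sigma$ is $(1+o(1))/n^2$, which gives the entropy bound. ∎

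*Proof of (b).* Take $K$ as large as permitted, so that $K=n^{1-o(1)}$. Split vectors into base and Gaussian parts, as in $w=(w_0,w_1)$. Put $\rho=\frac12\sqrt{\ln n/d}$ and $\eta=L\sqrt{dK/n}$.

*The pool contains a large Gaussian ball.* For a map $\phi:[n]\to[n]$, write $\sum_zr_{z\phi(z)}(\tilde\sigma)=\sum_aC_\phi(a)f_1(a)$. The matrix $C_\phi$ is a difference of two nonnegative matrices with the column sums of $\tilde\sigma$, so $|C_\phi|\le2\sqrt{d/n}$.

The expected maximum of $n$ standard normals is at least $\sqrt{\ln n}$. Therefore
$$\mathbb E\max_\phi\langle g,C_\phi\rangle\ge\sqrt{\ln n}\,\sum_z|\tilde\sigma_z|\ge2\rho.$$
By Lemma 2(3) and Gaussian concentration, with high probability the Gaussian projection of $Z$ contains a centered ball of radius $2\rho-4\sqrt{dK/n}\ge\rho$.

Fix $x\ne y$ and write $nr_{xy}(\sigma^\circ)=(r_0,r_1)$. We have $\|r_0\|_\infty\le2L$, and the base coordinates of every point of $Z$ lie in $[-2,2]$. Thus
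$$h_Z(w)\ge\langle w_0,r_0\rangle-4L\|w_0\|_1+\rho|w_1|.\tag{6}$$

*The base certificate is barely perturbed.* Let $Q_x=\sum_z\Lambda_{xz}P_z(\tilde\sigma)$, using all the features and the matrix $\Lambda$ of Definition 5. For each $\omega\in\{\pm1\}^{K_0}$, fix coefficients that represent $(r_0+\gamma\omega)/n$ in the base game. The same coefficients give a point of $Q_x$. Its Gaussian part has independent centered coordinates with standard deviation at most $2(L/n)\sqrt{d/n}$.

A standard Gaussian vector in $\mathbb R^K$ has norm above $2\sqrt K$ with probability at most $e^{-K/2}$. Since $K_0\le\sqrt n$, a union bound over $x,y,\omega$ gives, for all $w$,
$$n\,h_{Q_x}(w)\ge\langle w_0,r_0\rangle+\gamma\|w_0\|_1-4\eta|w_1|.\tag{7}$$
Because $|\sigma_x^\circ|\le Ln^{-3/2}$, the same tail bound gives $|r_1|\le3\eta$.

*Combining the two.* Let $\theta=\gamma/(5L)$. Then $(1-\theta)\gamma\ge4L\theta$, and the bound on $K$ gives $\theta\rho\ge7\eta$. Adding $\theta$ times (6) to $1-\theta$ times (7) yields
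$$(1-\theta)\,n\,h_{Q_x}(w)+\theta\,h_Z(w)\ge\langle w_0,r_0\rangle+3\eta|w_1|\ge\langle w,nr_{xy}(\sigma^\circ)\rangle$$
for every $w$. Hence $r_{xy}(\sigma^\circ)\in(1-\theta)Q_x+(\theta/n)Z$. This is (2) for the pooling matrix $(1-\theta)\Lambda+\theta J/n$. The second player is symmetric. ∎
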